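# Non-stationary bandits with a predictable optimal mean

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle that is told the change points of a non-stationary bandit can restart at each of them and pay only a sum of gap-dependent terms. We show that the additional regret of a learner who is not told is controlled by a single sequence, the largest arm mean $\mu^*(t)$. For any prior $\pi$ on sequences, one algorithm matches the oracle's bound, up to logarithmic factors and the additive term
$$\inf_f\Big\{\|f-\mu^*\|_1+\sqrt{KT\log(e/\pi(f))}\Big\}.$$
Nothing is assumed about how the individual arms move. The algorithm knows neither the gaps nor the number of changes, and it keeps the minimax rates for switching bandits and variation budgets. The additive term is optimal, up to logarithmic factors, for piecewise constant and for Hölder optimal means. When $\mu^*$ is an unknown polynomial or analytic function, a second algorithm removes this term.

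## 1 Introduction

In a multi-armed bandit problem, a learner selects one of $K$ arms at each of $T$ steps and sees only the reward of that arm. We consider the *restless* version, where the mean $\mu_k(t)$ of arm $k$ depends on time. The learner competes with the *optimal mean* $\mu^*(t)=\max_k\mu_k(t)$. Its regret $R_T$ is the expected sum of the *gaps* $\Delta_k(t)=\mu^*(t)-\mu_k(t)$ of the arms it pulls.

The worst case is well understood. With $M$ stationary periods, the minimax regret is $\sqrt{KMT}$ up to logarithms (Auer et al., 2002), even when $M$ is unknown (Auer et al., 2019). With a variation budget $V$, it is $(KV)^{1/3}T^{2/3}$ (Besbes et al., 2014).

Manegueu, Carpentier and Yu (2021) proposed to describe non-stationarity by two separate features. The first is the number $M$ of intervals on which the gaps keep their order of magnitude. The second is the regularity of $\mu^*$. They obtained the rate $\sqrt{KMT}$, plus a drift term, and asked whether $M$ needs to be known. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) then gave adaptive algorithms that count only changes of the best arm. Suk (2024) covered smooth gaps, and M. Zhang (2026) covered oblivious adversaries. None of these later results needs a condition on $\mu^*$, so the second feature may appear superfluous.

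It becomes decisive when one asks for more than a worst-case bound. An oracle that restarts a stationary algorithm at each change point has regret of order $\mathfrak C\log T$, where
$$\mathfrak C=\sum_{m=1}^M\ \sum_{k\ne k^*_m}\frac1{\Delta_{k,m}}.$$
Here $k_m^*$ is the best arm of period $m$ and $\Delta_{k,m}$ are the gaps of that period. Section 2 extends $\mathfrak C$ to arbitrary means. This quantity can be far below $\sqrt{KMT}$, but Garivier and Moulines (2011) showed that it cannot be attained in general. Suk (2024, Section 6) asks under which conditions it can.

The positive answers we know of constrain every arm, or exclude substantial changes of the best arm. They require non-increasing means (Seznec et al., 2020), simultaneous changes of all arms (Mukherjee and Maillard, 2019; Komiyama et al., 2021), two arms with a known drift limit (Krishnamurthy and Gopalan, 2021), or the absence of significant shifts (Suk, 2024). A *known* target level also helps, both in stationary problems (Bubeck et al., 2013) and for non-stationary satisficing (Y. Zhang et al., 2026).

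We leave the arms arbitrary and $\mu^*$ unknown. Our main result has the form
$$R_T\ \lesssim\ \mathfrak C+(\text{cost of forecasting }\mu^*),$$
where $\lesssim$ hides powers of $\log T$. The first term depends only on the gaps and the second only on the optimal mean. The following cases parallel those of Manegueu et al., with each condition now placed on $\mu^*$ alone.

**Case a)** If $\mu^*$ is constant on each of $M^*$ intervals, then
$$R_T\lesssim\mathfrak C+\sqrt{KM^*T},$$
however often the best arm changes.

**Case b)** If $\mu^*$ is a polynomial of degree $\gamma$ on each of $M^*$ intervals, then
$$R_T\lesssim\mathfrak C+\sqrt{KM^*(\gamma+1)T}.$$
If there is a single piece and $\gamma$ is fixed and known, a second algorithm has $R_T\lesssim\mathfrak C$.

**Case c)** If $\mu^*$ is $\beta$-Hölder for some $\beta>0$, then
$$R_T\lesssim\mathfrak C+K^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.$$

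**Case d)** If $\mu^*$ has total variation $V^*$, then
$$R_T\lesssim\mathfrak C+\sqrt{KT}+(KV^*)^{1/3}T^{2/3}.$$

One algorithm gives the four displayed bounds without knowing which case holds or any of its parameters. For example, take $K$ fixed, gaps of constant order, $\sqrt T$ changes of the best arm and a bounded $M^*$. Case a) gives $\sqrt T$, whereas the bounds based on counting switches give $T^{3/4}$.

The difficulty is that $\mu^*$ is never observed. Rewards bound it only from below, and the bias of that bound is the very regret we wish to control. Our algorithms are designed so that only a fraction of the regret returns through this bias.

Section 2 defines the two terms and Section 3 describes the algorithms. Section 4 states the upper and lower bounds, Section 5 treats Cases a) to d), and Section 6 discusses related techniques and limitations. The proofs are in the appendices.

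## 2 Setting

Let $2\le K\le T$ and $T\ge4$ be known. At step $t\in[T]$ the learner, which may randomize, pulls an arm $k_t\in[K]$ and observes $X_t=X_{k_t,t}$.

**Assumption 1 (Bounded independent rewards).** The variables $X_{k,t}$ are independent and take values in $[0,1]$. Their means $\mu_k(t)$ are fixed before the game.

**Goal.** We minimize $R_T=\mathbb E\sum_{t\le T}\Delta_{k_t}(t)$.

**The oracle cost.** For an interval $I\subset[T]$, let $\underline\Delta_k(I)=\min_{t\in I}\Delta_k(t)$ and
$$\mathfrak c(I)=\min_{a\in[K]}\ \inf_{\epsilon>0}\Big\{\sum_{t\in I}\Delta_a(t)+\epsilon|I|+\sum_{k\ne a}\frac1{\epsilon\vee\underline\Delta_k(I)}\Big\}.$$
We write $a_I$ for a minimizing arm. For a partition $\mathcal P$ of $[T]$ into intervals, called *segments*, set
$$\mathfrak C(\mathcal P)=\sum_{I\in\mathcal P}\mathfrak c(I),\qquad \mathfrak C=\min_{\mathcal P}\mathfrak C(\mathcal P).$$
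An oracle that knows the best partition has regret $O(\mathfrak C\log T)$, by (7) below. We always have
$$1\le\mathfrak c(I)\le\min_a\sum_{t\in I}\Delta_a(t)+2\sqrt{(K-1)|I|}.\tag{1}$$
If arm $a$ is optimal throughout $I$, then also $\mathfrak c(I)\le\sum_{k\ne a}1/\underline\Delta_k(I)$. So $\mathfrak C$ is at most the sum in the introduction.

**The forecasting cost.** Let $\pi$ be a probability distribution on a countable set of sequences $f:[T]\to[0,1]$. Define
$$\mathfrak F_\pi=\inf_f\Big\{\sum_{t\le T}|f(t)-\mu^*(t)|+\sqrt{KT\log(e/\pi(f))}\Big\}.$$
The prior is an input of the algorithm, and $\mu^*$ is not assumed to be drawn from it. The value $f(t)$ is not needed before step $t$, so it may be a function of exogenous covariates.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3 Algorithms

Both algorithms restart a stationary procedure whenever an estimate of its regret, called the *meter*, becomes too large. The period between two restarts is an *episode*.

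**The base procedure.** We use Tsallis-INF (Zimmert and Seldin, 2021). Put $\phi(p)=\sum_k\sqrt{p(k)}-1$. In its $i$-th round, a run draws an arm from the distribution $p_i$ that minimizes
$$\Big\langle p,\sum_{j<i}\hat g_j\Big\rangle-4\sqrt i\,\phi(p).$$
On receiving a reward $x\in[0,1]$, it sets $\hat g_i(k)=(1-x)\mathbf 1\{k\text{ was drawn}\}/p_i(k)$. Its *certificate* after $n$ rounds is
$$U_n=6\sum_{i\le n}\phi(p_i)/\sqrt i\ \le\ 12\sqrt{Kn}.$$
This observable quantity bounds, in expectation, the regret of the run against any fixed arm.

**Measuring regret arm by arm.** Let $b_t$ be the arm drawn by the main run at step $t$. For an interval $J$, let $J_k=\{t\in J:b_t=k\}$. For a sequence $g$ and a slack $D$, define the *excess*
$$\mathrm{Ex}_J(g,D)=\sum_{k}\Big(\sum_{t\in J_k}g(t)-D\sqrt{|J_k|}\Big)_+.$$
Taking positive parts separately keeps the noise of a frequently pulled optimal arm from masking the regret of the other arms.

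### 3.1 A general optimal mean

Set
$$H=\lfloor\log_2T\rfloor+2,\qquad\omega=4H\sqrt{\log T},\qquad\alpha=\frac1{128H},\qquad\kappa=2^{12}H^2.$$
For $1\le h<H$, the *blocks of level $h$* are the $N_h$ intervals $((j-1)2^{h-1},j2^{h-1}]$ contained in $[T]$. A block $B$ has a cap $c_B=12\omega\sqrt{K|B|}$.

Each step $t$ is assigned to a uniformly random $h_t\in\{0,\dots,H-1\}$. The value $0$ stands for the main run. We write $Y_t^h=HX_t\mathbf 1\{h_t=h\}$.

**Claims.** If $f$ were the optimal mean, a cautious estimate of the regret of the main run on $B$ would be
$$d_B(f)=c_B\wedge\mathrm{Ex}_B(f-Y^0,\omega).$$

**Audits.** An *audit* of a block $B$ of level $h$ is a new run of Tsallis-INF on the steps of $B$ with $h_t=h$. It is abandoned as soon as $\sum_{s\in B,\,s\le t}(Y_s^0-Y_s^h)>c_B$. Its *finding* is $y_B=0$ if it is abandoned, and otherwise
$$y_B=c_B\wedge\mathrm{Ex}_B(Y^h-Y^0,2\omega).$$

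**Aggregation.** An audit can reveal regret but cannot rule it out, because the best arm may change during the audit. We therefore score a claim $d\in[0,c_B]$ with the asymmetric convex loss
$$\lambda_B(d)=\frac{\alpha d+(y_B-d)_+}{c_B}\in[0,1].$$
Since $\alpha$ is small, failed audits do little harm to correct claims. Since $\kappa$ is large, exaggerated claims cause only cheap restarts.

> **Algorithm 1: AuditedBandits.** Input: a prior $\pi$.
>
> Let $\pi'$ be the equal mixture of $\pi$ and the point mass at the zero sequence. For each level, set $W_h=\pi'$ and $Z_h=0$. Start the main run with the meter at $0$. At each step $t$:
>
> 1. For each block $B$ starting at $t$, of level $h$, start an audit with probability $q_B=\sqrt{(1+Z_h)/N_h}$.
> 2. Draw $b_t$ from the main run, then draw $h_t$. If an audit of level $h_t$ is in progress, it chooses the arm and receives the reward. Otherwise pull $b_t$.
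> 3. Give the reward $Y_t^0/H$ to the main run, and apply the abandonment rule to the audits.
> 4. For each block $B$ ending at $t$, of level $h$, add $\hat d_B=\sum_fW_h(f)d_B(f)$ to the meter. If $B$ was audited, increase $Z_h$ by $\lambda_B(\hat d_B)$, multiply each $W_h(f)$ by $e^{-\lambda_B(d_B(f))}$, and normalize $W_h$.
> 5. For each audited block $B$ that ended at $t-1$, add the *correction* $(y_B-\hat d_B)_+/q_B$ to the meter.
> 6. If the meter is at least $\kappa H$ times the certificate of the main run, restart the main run and reset the meter. Audits, weights and the $Z_h$ are kept.

We have $q_B\le1$, because $Z_h\le N_h-1$ at the start of any block.

### 3.2 A polynomial optimal mean

A polynomial can be extrapolated, so a small number of random restarts can replace the audits. Given a degree $\gamma\ge0$, set
$$r=16(\gamma+1)^2,\qquad\kappa_0=64r,\qquad\omega_0=2\sqrt{\log T}.$$
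Cut time into consecutive *cells*. Cell $i$ has length $2\ell_i$, where $\ell_i=2^{\lfloor(i-1)/r\rfloor}$. The last cell may be incomplete.

> **Algorithm 2: TrendBandits.** Input: a degree $\gamma$. In each cell $i$:
>
> 1. If $i\le r$, set $\hat f_i=0$. Otherwise let $\tilde f_i$ minimize $\max_{i-r\le j<i}|V_j(f)|$ over polynomials $f$ of degree at most $\gamma$, and let $\hat f_i$ be $\tilde f_i$ clipped to $[0,1]$.
> 2. Draw $s_i$ uniformly among the first $\ell_i$ steps of the cell.
> 3. Play Tsallis-INF, so that $k_t=b_t$. Start a new run at the first step of the cell and at $s_i$.
> 4. The meter is the largest value of $\sum_J\mathrm{Ex}_J(\hat f_i-X,18\omega_0)$ over families of disjoint intervals in the elapsed part of the episode. Restart after any step at which it is at least $\kappa_0$ times the certificate.
> 5. At the end of the cell, record the score function
> $$V_i(f)=\max_{1\le n\le\ell_i}\Big\{\frac1n\sum_{t=s_i}^{s_i+n-1}\big(X_t-f(t)\big)-\frac{\omega_0}{\sqrt n}\Big\}.$$

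## 4 Regret Analysis

**Theorem 1.** *Under Assumption 1, for every prior $\pi$ and every partition $\mathcal P$ of $[T]$ into $M$ intervals, AuditedBandits satisfies*
$$R_T\le C\log^7(T)\,\mathfrak C(\mathcal P)+C\log^{5/2}(T)\,\min\big\{\mathfrak F_\pi,\ \sqrt{KMT}\big\}.$$

The algorithm does not depend on $\mathcal P$, so $R_T\lesssim\mathfrak C+\mathfrak F_\pi$. The second entry of the minimum protects against a poor prior. Together with (1), it gives for every $\mathcal P$
$$R_T\lesssim\sqrt{KMT}+\sum_{I\in\mathcal P}\min_a\sum_{t\in I}\Delta_a(t).\tag{2}$$

Up to logarithmic factors, (2) contains the main adaptive rates.

- Under the gap assumption of Manegueu et al., each of the $M$ intervals has an arm whose gap is at most $2(T^{-1/2}\vee B^*)$, where $B^*$ is their tolerance. This gives their bound $\sqrt{KMT}+TB^*$ with $M$ and $B^*$ unknown.
- Cutting at the $S$ changes of the best arm, or at the $S$ significant shifts of Suk and Kpotufe, gives $\sqrt{K(S+1)T}$.
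- Cutting into equal intervals gives $\sqrt{KT}+(KV)^{1/3}T^{2/3}$.

Since $\mathfrak F_\pi\ge\sqrt{KT}$, Theorem 1 never yields logarithmic regret. The next result does.

**Theorem 2.** *Let $\delta_\gamma$ be the distance, in supremum norm on $[T]$, from $\mu^*$ to the polynomials of degree at most $\gamma$. Under Assumption 1, TrendBandits satisfies*
$$R_T\le C(\gamma+1)^8\log^3(T)\,\mathfrak C+CT\delta_\gamma.$$

**Optimality.** The next result shows that a larger factor in front of $\mathfrak C$ cannot absorb the forecasting term, and that $\mathfrak C$ itself is needed. We call $\mu^*$ *$\beta$-Hölder* if $\mu^*(t)=f^*(t/T)$, where the derivative of $f^*$ of order $j=\lceil\beta\rceil-1$ is Hölder with exponent $\beta-j$ and constant $1$.

**Theorem 3.** *Fix any algorithm and any $A\ge1$. There are Bernoulli instances with the following properties.*

*(i) If $n\ge1$ and $T\ge CA^4Kn$, there is one whose optimal mean is piecewise constant with at most $2n$ jumps, and*
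$$R_T\ge A\,\mathfrak C+c\sqrt{KnT}.$$

*(ii) If $\beta>0$ and $T\ge C_\beta A^{4\beta+4}K$, there is one whose optimal mean is $\beta$-Hölder, and*
$$R_T\ge A\,\mathfrak C+c_\beta A^{-2}K^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.$$

*(iii) Fix a partition $\mathcal P$. For each $I\in\mathcal P$, fix $0<\Delta_{I,2}\le\dots\le\Delta_{I,K}\le1/4$ with $|I|\ge\Delta_{I,2}^{-1}\sum_{k\ge2}\Delta_{I,k}^{-1}$. There is one with $\mu^*\equiv1/2$, whose gaps on each $I$ are a permutation of $0,\Delta_{I,2},\dots,\Delta_{I,K}$, and*
$$R_T\ge\frac1{300}\sum_{I\in\mathcal P}\sum_{k\ge2}\frac1{\Delta_{I,k}}.$$

## 5 Consequences in several models

Appendix E constructs a single prior $\pi_0$ that depends only on $T$. In the corollaries, AuditedBandits uses this prior and Assumption 1 is in force.

### 5.1 Case a: Piecewise constant optimal mean

**Corollary 4.** *If $\mu^*$ is constant on each of $M^*$ intervals, AuditedBandits has $R_T\lesssim\mathfrak C+\sqrt{KM^*T}$.*

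A change of the best arm that leaves $\mu^*$ unchanged therefore costs only its gap-dependent price. Theorem 3(i), with $A$ a power of $\log T$, shows that the second term is optimal up to logarithms when $M^*\ge3$.

### 5.2 Case b: Polynomial optimal mean

**Corollary 5.** *(i) If $\mu^*$ is a polynomial of degree at most $\gamma$ on each of $M^*$ intervals, AuditedBandits has $R_T\lesssim\mathfrak C+\sqrt{KM^*(\gamma+1)T}$.*

*(ii) If moreover $M^*=1$, TrendBandits has $R_T\le C(\gamma+1)^8\log^3(T)\,\mathfrak C$.*

*(iii) If $\mu^*(t)=f^*(t/T)$ with $f^*$ analytic on a neighbourhood of $[0,1]$, TrendBandits with $\gamma=\lceil\log^2T\rceil$ has $R_T\le C\log^{19}(T)\,\mathfrak C+C_{f^*}$.*

**Remark 1.** Manegueu et al. also study a model with noisy observations of the gaps, which amounts to a known constant $\mu^*$. Part (ii) gives a gap-dependent bound in that model, and shows that the constant need not be known.

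### 5.3 Case c: Smooth optimal mean

**Corollary 6.** *If $\mu^*$ is $\beta$-Hölder on each of $M^*$ intervals, AuditedBandits has, with a constant depending on $\beta$,*
$$R_T\lesssim\mathfrak C+\sqrt{KM^*T}+K^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.$$

The last term is optimal up to logarithms by Theorem 3(ii). Thus, for a learner who competes with the oracle up to polylogarithmic factors, every finite smoothness class carries a price above $\sqrt T$, while an analytic optimal mean carries a bounded one.

### 5.4 Case d: Optimal mean of bounded variation

**Corollary 7.** *With $V^*=\sum_{t<T}|\mu^*(t+1)-\mu^*(t)|$, AuditedBandits has*
$$R_T\lesssim\mathfrak C+\sqrt{KT}+(KV^*)^{1/3}T^{2/3}.$$

If $\mu^*$ is monotone on each of $\upsilon^*$ intervals, then $V^*\le2\upsilon^*$.

**Remark 2.** Theorem 1 also applies when $\mu^*$ has many jumps that are invisible from the previously best arm. Cut time into periods of unknown length $P$. Let arm 1 always have mean $1/2$. Let the other arms have mean $1/4$, except that in each even period an arbitrary one of them has mean $3/4$. Then $\mu^*$ is one of $T$ square waves. The uniform prior on these gives $R_T\lesssim KT/P+\sqrt{KT}$, whereas counting switches gives $T\sqrt{K/P}$.

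## 6 Discussion

**Relation to earlier techniques.** The separation of the gaps from the optimal mean comes from Manegueu et al. (2021). Randomly scheduled runs at several time scales appear in Auer et al. (2019), Wei and Luo (2021) and Suk and Kpotufe (2022). M. Zhang (2026) uses their improvement over a main learner to tune that learner. In those works the extra runs detect changes or adjust a learning rate. Here they also train an estimator of the regret, which then detects changes on blocks that are never audited.

The aggregation step is a self-tuned form of label-efficient prediction (Cesa-Bianchi et al., 2005), close in spirit to apple tasting (Helmbold et al., 2000). Propositions 8 and 9 are versions of the self-bounding analysis of Wei and Luo (2018) and Zimmert and Seldin (2021). The lower bounds use hidden windows as in Garivier and Moulines (2011), and changes of measure as in Garivier et al. (2019).

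**Limitations.** We have not optimized the powers of $\log T$, which are larger than in the specialized minimax results. Bound (2) does not recover the finer sum over phase lengths of Suk and Kpotufe. AuditedBandits stores a weight for each sequence in the support of the prior, so it is not computationally efficient with $\pi_0$.

**When the price vanishes.** Theorem 2 shows that $\mathfrak F_\pi$ is not the right price for every class of optimal means. We do not know which classes allow $R_T\lesssim\mathfrak C$, and in particular whether every finite-dimensional linear class does.

## A Preliminary results

We write $L=\log T$. For a set $S$ of steps, $\rho(S)=\sum_{t\in S}\Delta_{b_t}(t)$ is the regret of the main run's draws on $S$.

### A.1 The certificate

**Proposition 8.** *Suppose that, given the past and the drawn arm $k$, the reward in round $i$ of a run has a predictable mean $\nu_i(k)$. For every arm $a$ and every bounded stopping time $\tau$,*
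$$\mathbb E\sum_{i\le\tau}\big(\nu_i(a)-\langle p_i,\nu_i\rangle\big)\le\mathbb E\,U_\tau.$$

*Proof.* Let $\Phi_i=\min_q\{\langle q,\sum_{j\le i}\hat g_j\rangle-4\sqrt i\,\phi(q)\}$, where $q$ ranges over distributions. Then $\Phi_0=0$ and $\Phi_\tau\le\sum_{i\le\tau}\hat g_i(a)$.

Bound $\Phi_{i-1}$ from above by taking $q=p_i$, and expand the objective of round $i$ around its interior minimizer $p_i$. This gives
$$\Phi_i-\Phi_{i-1}\ge\langle p_i,\hat g_i\rangle-\frac{4\phi(p_i)}{\sqrt i}-\max_q\Big\{\langle p_i-q,z\rangle-2\sqrt i\sum_k\frac{(\sqrt{q(k)}-\sqrt{p_i(k)})^2}{\sqrt{p_i(k)}}\Big\}.$$
Here $z(k)=\hat g_i(k)-(1-x)\ge-1$, where $x$ is the reward received. Subtracting a constant from $\hat g_i$ does not change $\langle p_i-q,\hat g_i\rangle$.

Consider one coordinate, and write $\sqrt q=\sqrt p\,(1-u)$. Its contribution to the maximum is
$$pz(2u-u^2)-2\sqrt{ip}\,u^2\le2pzu-\sqrt{ip}\,u^2\le p^{3/2}z^2/\sqrt i.$$
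The conditional mean of $z^2$ is at most $(1-p)/p$, and $\sqrt p\,(1-p)\le2(\sqrt p-p)$. So the maximum has conditional mean at most $2\phi(p_i)/\sqrt i$. Since $\hat g_i$ has conditional mean $1-\nu_i$, summing up to $\tau$ and applying optional stopping proves the claim. ∎

### A.2 Self-bounding

**Proposition 9.** *Let $I$ be an interval and $\theta\ge1$. Let $q_t(k)\ge0$ satisfy $\sum_kq_t(k)\le1$ for each $t\in I$. Then*
$$\theta\sum_{k\ne a_I}\Big(\sum_{t\in I}q_t(k)\Big)^{1/2}\le\frac18\sum_{t\in I}\sum_kq_t(k)\Delta_k(t)+2\theta^2\mathfrak c(I).\tag{3}$$
*If a run uses the distributions $q_t$ at some steps of $I$, and we set $q_t=0$ at the other steps, then the part $U(I)$ of its certificate accumulated in $I$ satisfies*
$$\theta\,U(I)\le\frac18\sum_{t\in I}\sum_kq_t(k)\Delta_k(t)+C\theta^2L\,\mathfrak c(I).\tag{4}$$

*Proof.* Apply $\theta\sqrt N\le Nx/8+2\theta^2/x$ with $N=\sum_tq_t(k)$ and $x=\epsilon\vee\underline\Delta_k(I)$. Use $x\le\epsilon+\Delta_k(t)$ in the first term, sum over $k\neq a_I$, and optimize over $\epsilon$. This proves (3).

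We have $\phi(p)\le\sum_{k\ne a_I}\sqrt{p(k)}$. By the Cauchy–Schwarz inequality, $U(I)\le6\sqrt{1+L}\sum_{k\ne a_I}(\sum_tq_t(k))^{1/2}$. Now (4) follows from (3). ∎

### A.3 Dividing episodes along the segments

Fix a partition $\mathcal P$ and an interval $W$ covered by consecutive episodes. The first episode starts at $\min W$, and the last is truncated at $\max W$. Let $\mathfrak C_W$ be the sum of $\mathfrak c(I)$ over the segments that meet $W$. For an episode $e$, let $U_e$ be $H$ times its final certificate. For TrendBandits, read $H=1$.

An episode is *special* if it meets several segments or is the last one. Suppose that an episode meets a segment $I$ and began before $I$. Their intersection, with its last step removed, is called a *stale interval*. Each segment contains at most one stale interval, and stale intervals lie in special episodes.

**Proposition 10.** *For every $\theta\ge1$,*
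$$\mathbb E\rho(W)\le2\mathfrak C_W+\mathbb E\sum_eU_e+\mathbb E\sum_{J\text{ stale}}\rho(J),\tag{5}$$
$$\theta\,\mathbb E\sum_{e\text{ special}}U_e\le\frac18\mathbb E\rho(W)+C\theta^2H^2L\,\mathfrak C_W.\tag{6}$$

*Proof.* The main run receives rewards with conditional means $\mu_k(t)/H$. For an episode that starts in segment $I$, apply Proposition 8 with $a=a_I$, stopping when the episode or the segment ends. The expected regret on all these initial parts is at most $\mathfrak C_W+\mathbb E\sum_eU_e$. What remains consists of the stale intervals and at most one step per segment. Since $\mathfrak c(I)\ge1$, this gives (5).

Each segment meets at most two special episodes, so (6) follows from (4). ∎

Finally, consider one run that receives the actual rewards on a fixed set $S\subset I$ of steps. By Proposition 8 and (4), its expected regret is at most
$$\min\Big\{\sum_{t\in S}\Delta_{a_I}(t)+12\sqrt{K|S|},\ \ CL\,\mathfrak c(I)\Big\}.\tag{7}$$

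## B Proof of Theorem 1

Section B.1 defines an audit on every block, and Section B.2 gives the concentration event. Section B.3 shows that audits reveal the regret on stale intervals. Section B.4 analyses the aggregation, and Section B.5 concludes. We write $\bar\rho=\mathbb E\rho([T])$.

### B.1 Fictitious audits

Generate independently the reward table, the assignments $h_t$, the random seeds of the main run, separate seeds for the audit of each block, and uniform variables $\zeta_B$. Block $B$ is audited when $\zeta_B\le q_B$.

For every block $B$, of level $h$, define its audit on the table up to the end of $B$, whether or not it is actually started or abandoned. Let $k_t^h$ be its arms. From now on, $Y_t^h=HX_{k_t^h,t}\mathbf 1\{h_t=h\}$, and the abandonment event and $y_B$ are computed from these values. They agree with the quantities that the algorithm uses. Put
$$Q_B=H\sum_{t\in B:\,h_t=h}\Delta_{k_t^h}(t).$$

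The rewards at the steps $\{t\in B:h_t=h\}$ are used only by the audit of $B$. This audit first affects the meter at step $\max B+1$. Two facts follow.

**(F1)** Let $\mathcal G_B$ be generated by all the underlying variables except these rewards and the seeds of this audit. The draws $b_t$, the values $Y_t^0$ and the restart decisions made at steps $t\le\max B$ are $\mathcal G_B$-measurable. Given $\mathcal G_B$, the audit is an ordinary run on a fixed set of steps.

**(F2)** These same variables, together with $q_B$, $\hat d_B$, $d_B(\cdot)$ and $y_B$, do not depend on $\zeta_B$. For any bounded function $V$ of them, $\mathbb E[V\mathbf 1\{B\text{ audited}\}/q_B]=\mathbb EV$.

### B.2 The large probability event

Let $\eta_t^0=Y_t^0-\mu_{b_t}(t)$. For $t$ in a block of level $h$, let
$$\eta_t^h=Y_t^h+H\mathbf 1\{h_t=h\}\Delta_{k_t^h}(t)-\mu^*(t),$$
and let $\eta_t^h=0$ for other $t$. Given the past and $b_t$, each of these variables is centered and lies in an interval of length $2H$.

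Let $\xi$ be the event that $|\sum_{t\in S}\eta_t^h|\le\omega\sqrt{|S|}$ for all $h$ and all sets $S$ of the form $J$ or $J_k$, with $J$ an interval. Apply the Azuma–Hoeffding inequality to the first $N$ selected steps after a given starting point. Each failure probability is at most $2T^{-8}$. There are at most $H(K+1)T^2\le2T^4$ choices, so $\mathbb P(\xi^c)\le4T^{-4}$. Since $\sum_Bc_B\le CT^3$, the event $\xi^c$ contributes only a constant to the expectations below.

On $\xi$, the definitions give
$$y_B\le d_B(\mu^*)\le\rho(B).\tag{8}$$
We will also use the identity
$$Y_t^h-Y_t^0=\Delta_{b_t}(t)-H\mathbf 1\{h_t=h\}\Delta_{k_t^h}(t)+\eta_t^h-\eta_t^0.\tag{9}$$
On $\xi$, it shows that an abandoned audit has $Q_B\ge c_B-2\omega\sqrt{|B|}\ge c_B/2$. It also shows that the regret of the pulls actually made by an audit is at most
$$\frac{\rho(B)+c_B+H+2\omega\sqrt{|B|}}H\le\frac{\rho(B)+2c_B}H.$$
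At all other steps the algorithm pulls $b_t$. Hence
$$R_T\le2\bar\rho+\frac2H\,\mathbb E\sum_Bq_Bc_B+C.\tag{10}$$

### B.3 Audits reveal regret

Let $\bar y_B=\mathbb E[y_B+c_B\mathbf 1_{\xi^c}\mid\mathcal G_B]$.

**Proposition 11.** *Almost surely, for every segment $I$ and every interval $J\subset I$,*
$$\rho(J)\le8\sum_{B\subset J}\bar y_B+CL^4\mathfrak c(I).$$

*Proof.* Put $a=a_I$. For a block $B\subset I$, write $\Delta_a(B)=\sum_{t\in B}\Delta_a(t)$ and
$$G_B=\rho(B)-\Delta_a(B)-4\omega\sum_{k\ne a}\sqrt{|B_k|}.$$
This variable is $\mathcal G_B$-measurable.

**Step 1.** Work on $\xi$. If the audit is not abandoned, summing (9) over each $B_k$ with $k\ne a$ gives $y_B\ge(c_B\wedge G_B)-Q_B$. If it is abandoned, then $c_B\le2Q_B$. So $c_B\wedge G_B\le y_B+2Q_B+c_B\mathbf 1_{\xi^c}$ holds everywhere. Conditioning on $\mathcal G_B$ and using (F1) and (7), we obtain
$$c_B\wedge G_B\le\bar y_B+\min\big\{2H\Delta_a(B)+c_B/2,\ CHL\,\mathfrak c(I)\big\}.\tag{11}$$

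Call $B$ *heavy* if $G_B\ge c_B$, and *light* otherwise. Blocks of length one are light. By (11) and the Cauchy–Schwarz inequality,
$$c_B\le2\bar y_B+4H\Delta_a(B)\ \text{ if $B$ is heavy},\qquad\rho(B)\le2c_B+\Delta_a(B)\ \text{ if $B$ is light}.$$

**Step 2.** The maximal blocks contained in $J$ partition it, and there are at most $2H$ of them. Split each heavy one in halves, repeatedly, until all pieces are light. Every resulting piece has a heavy parent, and a parent has two children. The total regret on these pieces is therefore at most
$$\mathfrak c(I)+4\sum_{B\subset J\text{ heavy}}c_B\le8\sum_{B\subset J\text{ heavy}}\bar y_B+(1+16H^2)\mathfrak c(I).$$

**Step 3.** For a light maximal block, use the second bound in (11), and (3) with $\theta=4\omega$. This gives $\rho(B)\le\bar y_B+\rho(B)/8+CL^3\mathfrak c(I)$. Rearranging and summing over at most $2H$ blocks completes the proof. ∎

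### B.4 Accuracy and cost of the aggregation

Let $Z_h$ now denote its final value, and let $c_h$ be the common cap of the blocks of level $h$. Define
$$\Lambda_h=\sqrt{N_h(1+Z_h)},\qquad\Psi=\sum_hc_h\,\mathbb E\Lambda_h.$$

**Proposition 12.** *We have*
$$\mathbb E\sum_Bq_Bc_B\le\Psi,\qquad\mathbb E\sum_B\big[\alpha\hat d_B+(y_B-\hat d_B)_+\big]\le2\Psi,\tag{12}$$
$$\Psi\le2H\alpha\bar\rho+CH\omega\,\mathfrak F_\pi,\qquad\Psi\le2H\bar\rho+CH\omega\sqrt{KT}.\tag{13}$$
*Moreover, any $M$ corrections of one level have sum at most $24\omega\sqrt{KMT}$.*

*Proof.* Fix a level $h$. All its blocks satisfy $q_B\le\Lambda_h/N_h$, which gives the first part of (12).

For any $z_1,z_2,\ldots\in[0,1]$,
$$\sum_iz_i\Big(1+\sum_{j<i}z_j\Big)^{-1/2}\le2\Big(\sum_iz_i\Big)^{1/2}.$$
Applied to the losses of the audited blocks, this gives $\sum_{B\text{ audited}}\lambda_B(\hat d_B)/q_B\le2\Lambda_h$. The second part of (12) follows by (F2). Applied to any $M$ of these blocks, it bounds the sum of their corrections by $2c_h\sqrt{N_hM}\le24\omega\sqrt{KMT}$.

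Since $\lambda_B$ is convex and $e^{-x}\le1-x/2$ on $[0,1]$, each update multiplies the total unnormalized weight by at most $e^{-\lambda_B(\hat d_B)/2}$. Hence, for every $f$,
$$Z_h\le2\sum_{B\text{ audited}}\lambda_B(d_B(f))+2\log\frac1{\pi'(f)}.$$
Let $S_f=\sum_{B\text{ audited}}\lambda_B(d_B(f))/q_B$. Using $q_B\le\Lambda_h/N_h$ again,
$$\Lambda_h^2\le2\Lambda_hS_f+N_h\big(1+2\log(1/\pi'(f))\big).$$
Thus $\Lambda_h\le2S_f+\sqrt{N_h(1+2\log(1/\pi'(f)))}$. By (F2),
$$c_h\,\mathbb E\Lambda_h\le2\,\mathbb E\sum_{B\text{ of level }h}c_B\lambda_B(d_B(f))+C\omega\sqrt{KT\log(e/\pi'(f))}.$$

The function $c_B\lambda_B$ is 1-Lipschitz, and $|d_B(f)-d_B(\mu^*)|\le\sum_{t\in B}|f(t)-\mu^*(t)|$. So on $\xi$, (8) gives
$$c_B\lambda_B(d_B(f))\le\alpha\rho(B)+\sum_{t\in B}|f(t)-\mu^*(t)|.$$
Summing over blocks and levels proves the first part of (13).

For the second part, take $f=0$. Then $\pi'(f)\ge1/2$ and $d_B(f)=0$, so $c_B\lambda_B(d_B(f))=y_B\le\rho(B)$ on $\xi$. ∎

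### B.5 Completion

We bound the terms of (5) with $W=[T]$.

**Episodes that are not special.** Each of them ends with a meter of at least $\kappa U_e$. By (F2) and (12), the expected total of all additions to the meter is at most $2\Psi/\alpha$. Since $\alpha\kappa=32H$, the second part of (13) gives
$$\mathbb E\sum_{e\text{ not special}}U_e\le\frac{\bar\rho}8+C\omega\sqrt{KT}.\tag{14}$$

**Stale intervals.** Call a block *stale* if it is contained in a stale interval. This event is determined by the restart decisions made at steps up to $\max B$. By (F1) and then (F2),
$$\mathbb E\sum_{B\text{ stale}}\bar y_B\le C+\mathbb E\sum_{B\text{ stale}}\Big[\hat d_B+\mathbf 1\{B\text{ audited}\}\frac{(y_B-\hat d_B)_+}{q_B}\Big].$$

For a stale block, both terms in the bracket are added to the meter during the special episode that contains it. The first is added before the last step of that episode. Before its last step, the meter of an episode $e$ is at most $\kappa U_e$. The sum is therefore at most $\kappa\sum_{e\text{ special}}U_e+O$, where $O$ is the total of the corrections added at the last steps of special episodes.

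There are at most $M$ special episodes, and at most one correction per level is added at each step. Proposition 12 gives
$$8\,\mathbb EO\le\min\big\{16\Psi,\ CH\omega\sqrt{KMT}\big\}\le\frac{\bar\rho}4+CH\omega\min\big\{\mathfrak F_\pi,\sqrt{KMT}\big\}.\tag{15}$$

**Conclusion.** Combine (5), Proposition 11, (14) and (15), noting that the last minimum is at least $\sqrt{KT}$:
$$\bar\rho\le\frac38\bar\rho+(8\kappa+1)\,\mathbb E\sum_{e\text{ special}}U_e+CL^4\mathfrak C(\mathcal P)+CH\omega\min\big\{\mathfrak F_\pi,\sqrt{KMT}\big\}.$$
By (6), the second term is at most $\bar\rho/8+CL^7\mathfrak C(\mathcal P)$. Since $H\omega\le CL^{5/2}$, rearranging gives the claimed bound for $\bar\rho$. Finally, (10), (12) and (13) give $R_T\le6\bar\rho+C\omega\sqrt{KT}$. ∎

## C Proof of Theorem 2

Fix a partition that attains $\mathfrak C$. Define the error of the forecast above the noise level by
$$\varepsilon_i=\Big(\max_{t\in\text{cell }i}|\hat f_i(t)-\mu^*(t)|-\frac{12\omega_0}{\sqrt{\ell_i}}\Big)_+\in[0,1].$$
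Section C.1 bounds the regret in terms of $\varepsilon_i$. Section C.2 shows that the score inherits only a small fraction of this error. Section C.3 transfers the accuracy of the scores to the next forecast, and Section C.4 solves the resulting recursion.

### C.1 Regret under a given forecast

**Proposition 13.** *Condition on $s_i$ and on the history before cell $i$. Let $W$ be a fixed interval of $n$ steps in the cell that starts at one of the two scheduled restarts and contains no later one. Then*
$$\mathbb E\rho(W)\le C\varepsilon_in+C\kappa_0^2L\,\mathfrak C_W.$$
*If $W$ lies in one segment, or if $\varepsilon_i^2n\le2\kappa_0^2\omega_0^2$, then*
$$\mathbb E\rho(W)\le\frac{2\varepsilon_in}{\kappa_0}+C\kappa_0^2L\,\mathfrak C_W.$$

*Proof.* Let $\xi_i$ be the event that $|\sum_{t\in S}(X_t-\mu_{b_t}(t))|\le\omega_0\sqrt{|S|}$ for all sets $S$ of the form $J$ or $J_k$ in the cell. As in Section B.2, its complement has conditional probability at most $4T^{-5}$. It contributes only a constant below, which is absorbed by $\mathfrak C_W\ge1$.

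Since $|J_k|\le2\ell_i$ and $12\sqrt2+1<18$, on $\xi_i$ we have
$$\Big|\sum_{t\in J_k}(\hat f_i(t)-X_t)-\rho(J_k)\Big|\le\varepsilon_i|J_k|+18\omega_0\sqrt{|J_k|}.$$
This has two consequences. An episode ended by the meter satisfies $\kappa_0U_e\le\rho(e)+\varepsilon_i|e|$. A stale interval $J$ in a segment $I$ satisfies
$$\rho(J)\le\mathrm{Ex}_J(\hat f_i-X,18\omega_0)+\mathfrak c(I)+\Gamma_J,\qquad\Gamma_J=\sum_{k\ne a_I}\big(\varepsilon_i|J_k|+36\omega_0\sqrt{|J_k|}\big).$$

The stale intervals of an episode are disjoint and end before its last step. Their excesses therefore sum to at most $\kappa_0U_e$. By (5) and (6),
$$\mathbb E\rho(W)\le\Big(\frac1{\kappa_0}+\frac18\Big)\mathbb E\rho(W)+\frac{\varepsilon_in}{\kappa_0}+C\kappa_0^2L\,\mathfrak C_W+\mathbb E\sum_{J\text{ stale}}\Gamma_J.$$

By (3), $\sum_J\Gamma_J\le\varepsilon_in+\rho(W)/8+CL\,\mathfrak C_W$. This proves the first claim.

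If $W$ lies in one segment, there are no stale intervals. If $\varepsilon_i^2n\le2\kappa_0^2\omega_0^2$, then $\varepsilon_i|J_k|\le\sqrt2\,\kappa_0\omega_0\sqrt{|J_k|}$, and (3) gives $\sum_J\Gamma_J\le\rho(W)/8+C\kappa_0^2L\,\mathfrak C_W$. In both cases the second claim follows. ∎

### C.2 Accuracy of the score

Let $v_i=\big(|V_i(\mu^*)|-2\omega_0/\sqrt{\ell_i}\big)_+$, which is at most $1$.

**Proposition 14.** *For every complete cell $i$, conditionally on the history before it,*
$$\mathbb E\,v_i\le\frac{4\varepsilon_i}{\kappa_0}+\frac{C\kappa_0^2L^2\,\mathfrak C}{\ell_i}.$$

*Proof.* Let $n_0=\ell_i\wedge\lceil(\kappa_0\omega_0/\varepsilon_i)^2\rceil$, with $n_0=\ell_i$ if $\varepsilon_i=0$. For a possible value $s$ of $s_i$, let $j(s)$ be the number of steps from $s$ to the end of its segment, both included. Set
$$n(s)=n_0\vee(j(s)\wedge\ell_i),\qquad W_s=[s,s+n(s)).$$
Either $W_s$ lies in one segment or $n(s)=n_0$. So the second bound of Proposition 13 applies to $W_s$.

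On $\xi_i$, when $s_i=s$,
$$0\ge V_i(\mu^*)\ge-\frac{\rho(W_s)}{n(s)}-\frac{2\omega_0}{\sqrt{n(s)}}.$$
Also $2\omega_0/\sqrt{n(s)}\le2\omega_0/\sqrt{\ell_i}+2\varepsilon_i/\kappa_0$. Averaging over $s$, we get
$$\mathbb E\,v_i\le\frac{4\varepsilon_i}{\kappa_0}+4T^{-5}+\frac{C\kappa_0^2L}{\ell_i}\sum_I\mathfrak c(I)\sum_{s:\,W_s\cap I\ne\emptyset}\frac1{n(s)}.$$

Fix $I$. For $s\in I$ we have $1/n(s)\le1/j(s)+1/\ell_i$, so these values of $s$ contribute at most $L+2$ to the inner sum. If $s$ precedes $I$ and $W_s$ meets $I$, then $n(s)=n_0$, and there are fewer than $n_0$ such values. The inner sum is thus at most $L+3$. ∎

### C.3 Accuracy of the fit

We use Markov's inequality for polynomials: if $g$ has degree at most $\gamma$, then on a real interval of length $l$ we have $\sup|g'|\le2\gamma^2\sup|g|/l$.

**Proposition 15.** *For $i>r$, the minimizer $\tilde f_i$ exists, and $\varepsilon_i\le5\delta_\gamma+4\sum_{j=i-r}^{i-1}v_j$.*

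*Proof.* For $i-r\le j<i$ we have $\ell_i/2\le\ell_j\le\ell_i$. Consider the real interval spanned by cells $i-r,\dots,i$, with cell $i$ taken at full length. Its length is at least $r\ell_i$. Let $\|\cdot\|$ be the supremum norm on it.

Let $f^\circ$ be a polynomial of degree at most $\gamma$ at distance $\delta_\gamma$ from $\mu^*$. Let $f$ be any polynomial of degree at most $\gamma$, and put $g=f-f^\circ$. Some cell $j\in[i-r,i)$ lies entirely within distance $4\ell_i$ of a point where $|g|=\|g\|$. Over that distance, $g$ changes by at most $8\gamma^2\|g\|/r\le\|g\|/2$. So either $g\ge\|g\|/2$ throughout cell $j$, or $g\le-\|g\|/2$ throughout it. Therefore
$$|V_j(f)-V_j(f^\circ)|\ge\|g\|/2.$$

The continuous criterion $\max_j|V_j(f)|$ is thus coercive, and its minimum is attained. At the minimizer,
$$\|\tilde f_i-f^\circ\|\le4\max_j|V_j(f^\circ)|\le4\max_j|V_j(\mu^*)|+4\delta_\gamma.$$
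Clipping does not increase the distance to $\mu^*$, and $8\omega_0/\sqrt{\ell_j}\le12\omega_0/\sqrt{\ell_i}$. The claim follows. ∎

### C.4 Completion

For $i\le r$ we have $\ell_i=1$, so $\varepsilon_i=0$. For $i>r$, Propositions 14 and 15 give, with $D=C\kappa_0^2L^2\mathfrak C$,
$$\mathbb E\varepsilon_i\le5\delta_\gamma+\frac1{4r}\sum_{j=i-r}^{i-1}\mathbb E\varepsilon_j+\frac{2rD}{\ell_i}.$$
Since $\ell_j\ge\ell_i/2$ in this sum, induction yields $\mathbb E\varepsilon_i\le10\delta_\gamma+4rD/\ell_i$.

Apply the first bound of Proposition 13 to the two parts into which $s_i$ divides cell $i$. The expected regret in the cell is at most $C(\ell_i\delta_\gamma+rD)$. There are at most $CrL$ cells, and $\sum_i\ell_i\le CT$. Hence $R_T\le CT\delta_\gamma+Cr^4L^3\mathfrak C$. ∎

## D Proof of Theorem 3

### D.1 Parts (i) and (ii)

**The construction.** In this appendix, $r=\lceil(3200A)^2\rceil$. Let $n$ and $w$ be positive integers such that
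$$nrw\le T\qquad\text{and}\qquad\delta:=\sqrt{r(K-1)/w}\le1/4.$$
Form $n$ consecutive periods, each made of $r$ windows of length $w$. By default, arm 1 has mean $1/2$ and the other arms have mean $1/2-\delta$.

Independently in each period, with probability $1/2$, choose a window $i$ and an arm $k\ne1$ uniformly. Give this arm the mean $1/2+\delta\psi(u/w)$ at the $u$-th step of that window. In part (i), $\psi\equiv1$. In part (ii), $\psi$ is a fixed smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/8,7/8]$. In both cases $\psi(u/w)=1$ for at least half of the steps.

**The regret.** Fix a period and condition on everything before it. When the period is unmodified, let $n_{ik}$ be the expected number of pulls of arm $k$ in window $i$. Let $x$ be $\delta^2$ times the average of $n_{ik}$ over the $r(K-1)$ pairs with $k\neq1$. The expected regret in the unmodified period is $x\delta w$.

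The modification $(i,k)$ has Kullback–Leibler divergence at most $22\delta^2$ per pull of arm $k$ in window $i$. By Pinsker's inequality, the expected number of these pulls under the modification is at most $n_{ik}+w\sqrt{11\delta^2n_{ik}}$. By Jensen's inequality, the average regret under the modifications is at least $\delta w(1/2-x-\sqrt{11x})$. This exceeds $\delta w/4$ when $x\le1/200$.

Whatever the value of $x$, the expected regret in the period is therefore at least $\delta w/400$. So some instance has $R_T\ge n\delta w/400$.

**The oracle cost.** Cut time at the ends of the modified windows. By (1), each modified window costs at most $2\sqrt{(K-1)w}=2\delta w/\sqrt r$. Each of the at most $n+1$ other intervals costs at most $(K-1)/\delta=\delta w/r$. Hence $\mathfrak C\le4n\delta w/\sqrt r$, and
$$R_T-A\,\mathfrak C\ge n\delta w/800.$$

**Choice of parameters.** For (i), take $w=\lfloor T/(nr)\rfloor$. The condition on $T$ ensures $\delta\le1/4$, and $n\delta w\ge c\sqrt{KnT}$.

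For (ii), the optimal mean is $1/2$ plus disjoint smooth bumps. Its Hölder constant is at most a $\beta$-dependent multiple of $\delta(T/w)^\beta$. Take $w=\lceil C'_\beta(rKT^{2\beta})^{1/(2\beta+1)}\rceil$ with $C'_\beta$ large, and $n=\lfloor T/(rw)\rfloor$. The Hölder constant is then at most $1$, and the condition on $T$ ensures $n\ge1$ and $\delta\le1/4$. Finally,
$$n\delta w\ge\frac{T\delta}{2r}\ge c_\beta A^{-2}\,T\,(K/T)^{\frac\beta{2\beta+1}}.$$

### D.2 Part (iii)

Permute the gaps uniformly and independently in each segment. Fix a segment $I$, condition on its past, and drop $I$ from the notation for the gaps. Put $\Sigma=\sum_{k\ge2}1/\Delta_k$ and $n_k=\lceil1/(50\Delta_k^2)\rceil$.

Stop when the optimal arm or the arm with gap $\Delta_k$ is selected for the $n_k$-th time in $I$, before its reward is seen, or at the end of $I$. Let $F_k'$ be the event that the optimal arm causes the stop, and $F_k$ the event that the other arm does.

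Swapping the means of these two arms changes the law of the stopped history by a divergence of at most $2(n_k-1)\cdot\frac{16}3\Delta_k^2\le\frac29$. By Pinsker's inequality and the symmetry of the random permutation, $\mathbb P(F_k')\le\mathbb P(F_k)+1/3$. The two events are disjoint, so $\mathbb P(F'_k)\le2/3$.

Let $E$ be the event that the optimal arm is pulled at most $|I|/2$ times. If neither $F_k$ nor $F_k'$ occurs, then $E$ occurs. Hence $\mathbb P(F_k)+\mathbb P(E)\ge1/3$.

If $\mathbb P(E)\ge1/6$, the expected regret on $I$ is at least $\Delta_2|I|/12\ge\Sigma/12$. Otherwise it is at least $\sum_k\Delta_kn_k/6\ge\Sigma/300$. Summing over the segments, and choosing permutations whose regret is at least the average, proves the claim. ∎

## E Proofs of the corollaries of Section 5

**The prior.** Draw $N\in[T]$ and $\gamma\in\{0,\dots,T-1\}$ uniformly, and then a uniform partition of $[T]$ into $N$ intervals. Consider the sequences with values in $[-2,2]$ that are polynomials of degree at most $\gamma$ on each interval. They form a supremum-norm ball in a space of dimension at most $N(\gamma+1)$. This ball has a $1/T$-net of size at most $(4T+1)^{N(\gamma+1)}$. Draw a uniform element of the net and clip it to $[0,1]$. This defines $\pi_0$.

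There are at most $T^N$ partitions into $N$ intervals. So for any piecewise polynomial $g$ of this kind,
$$\mathfrak F_{\pi_0}\le\sum_t|g(t)-\mu^*(t)|+C\sqrt{KTN(\gamma+1)\log T}.\tag{16}$$
The bound extends to $N>T$ and to $\gamma\ge T$, since these add no new sequences. In each case below we insert (16) into Theorem 1.

**Corollaries 4 and 5.** Taking $g=\mu^*$ gives Corollary 4 and Corollary 5(i). Part (ii) is Theorem 2 with $\delta_\gamma=0$. For part (iii), Bernstein's approximation theorem gives $\delta_\gamma\le C_{f^*}q^\gamma$ for some $q<1$ that depends on $f^*$. With $\gamma=\lceil\log^2T\rceil$, the product $T\delta_\gamma$ is bounded, and Theorem 2 applies.

**Corollary 6.** Refine the $M^*$ intervals by a uniform grid of $n=\lceil(T/K)^{1/(2\beta+1)}\rceil$ cells. On each of the at most $M^*+n$ pieces, a Taylor polynomial of degree $\lceil\beta\rceil-1$ has error at most $n^{-\beta}$. So (16) gives
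$$\mathfrak F_{\pi_0}\le Tn^{-\beta}+C_\beta\sqrt{KT(M^*+n)\log T},$$
which is of the stated order.

**Corollary 7.** Split $[T]$ into $N$ intervals of length at most $2T/N$. On each, let $g$ equal the first value of $\mu^*$ there. Then $\sum_t|g(t)-\mu^*(t)|\le2V^*T/N$. Take $N=1\vee\lceil((V^*)^2T/K)^{1/3}\rceil$ in (16). ∎
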